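\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Lasso}{Lasso}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lem}[proposition]{Lemma}
\numberwithin{equation}{section}

\title{Diagonal Linear Networks Follow the Lasso Path Exactly, up to Sparsity $n/(2\log d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From a vanishing initialization, the time-averaged trajectory of a diagonal linear network coincides with the lasso regularization path as long as this path is monotone. We determine how long this lasts. For $n$ Gaussian observations in dimension $d>n$, for every signal, sparse or not, and for every noise level, the path is monotone until it has selected $(1-o(1))\,n/(2\log d)$ variables. Up to this point, the averaged network, the lasso, least angle regression and forward stagewise regression are the same estimator. The previously known range was of order $\sqrt{n/\log d}$. The constant is optimal for polynomial $d$. When $d=n^{1+o(1)}$, the network leaves the lasso path at this threshold for every signal with at least $d/2$ zero coordinates. We also obtain a range of order $n/\log d$ for correlated designs. The proofs rest on an exact Gaussian representation of the differences between active lasso coefficients, valid along the whole path.
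\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph*{Context.}
Diagonal linear networks (DLNs) are a basic model for the implicit regularization of neural networks \cite{vaskevicius,woodworth}. Given a design $X\in\R^{n\times d}$ and responses $y\in\R^n$, let $\ell(x)=\frac12\|Xx-y\|^2$. A DLN writes the regressor as a component-wise product $x=u\circ v$ and runs the gradient flow
\begin{equation}\label{eq:flow}
\frac{\mathrm du}{\mathrm dt}=-v\circ\nabla\ell(u\circ v),\qquad
\frac{\mathrm dv}{\mathrm dt}=-u\circ\nabla\ell(u\circ v).
\end{equation}
Berthier \cite{berthier} discovered that, from a small initialization, the time average of $u\circ v$ minimizes
\[
\Lasso(x,\mu)=\ell(x)+\frac1\mu\|x\|_1,
\]
where $\mu$ is a rescaled training time. This identification is conditional: it requires the lasso path to be monotone. He observed the required monotonicity on $76\%$ of Gaussian instances with $n=3$ and $d=4$.

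Whether the identification says anything about high-dimensional regression thus depends on how long the lasso path stays monotone. This question predates DLNs, as monotonicity also makes the lasso coincide with least angle regression and with forward stagewise regression \cite{efron,hastie}. For Gaussian designs, Su \cite{su} proved that no variable leaves the lasso path during its first $c\sqrt{n/\log d}$ steps. Sparse regression, however, operates up to sparsities of order $n/\log d$.

\paragraph*{Contributions.}
We show that the identification is exact up to sparsities of this order, and we locate the point where it stops. Let
\[
k_*=\frac{n}{2\log d}.
\]
Informally: \emph{for a Gaussian design, whatever the signal and the noise level, the averaged DLN equals the lasso whenever the lasso has fewer than $k_*$ nonzero coefficients.}

Nothing is assumed on the signal. It may be dense, zero, or spread over arbitrarily many scales. In particular, the selected variables may all be false positives, so that there is no deterministic support around which to build the proof.

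We prove two converses. When $d=n^{1+o(1)}$, the DLN leaves the lasso path at sparsity $(1+o(1))k_*$ for every signal with at least $d/2$ zero coordinates. For any polynomial $d$, it does so for some signals. Finally, we treat correlated designs. It suffices that the \emph{population} covariance satisfy the positive cone condition of \cite{efron} with a margin for the \emph{empirical} path to be monotone up to sparsity $cn/\log d$.

The main tool is an exact decoupling. While two variables are active with the same sign, the penalty does not see the difference of their coefficients. This difference is then a Gaussian process, conditionally on the rest of a suitably relaxed path.

\paragraph*{Outline.}
Sec.~\ref{sec:iso} states and discusses the results for isotropic designs, and Sec.~\ref{sec:cor} states the result for correlated designs. The latter has the shorter proof. It is given first, in Sec.~\ref{sec:proof-cor}, along with the tools common to both cases. Sec.~\ref{sec:proof-iso} proves the sharp threshold.

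\paragraph*{Notations.}
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero coordinates, and $\one$ for the vector of ones. If $\Sigma$ is positive definite, $\ip{w}{w'}_\Sigma=\ip{w}{\Sigma w'}$ and $\|\cdot\|_\Sigma$ is the associated norm. Inequalities between vectors are coordinate-wise. The positive constants $c,C$ may change between occurrences; they never depend on $n$, $d$, the signal or the noise level. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

\section{The isotropic case --- statement of the results}\label{sec:iso}

\paragraph*{Setting.}
The entries of $X$ are independent $N(0,1)$ variables, and
\[
y=Xx^\star+\sigma\xi,\qquad \xi\sim N(0,I_n)\text{ independent of }X.
\]
The signal $x^\star\in\R^d$ and the noise level $\sigma>0$ are deterministic and may depend on $n$ in any way. We assume
\begin{equation}\label{eq:regime}
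n\to\infty,\qquad \liminf d/n>1,\qquad \log d=o(n).
\end{equation}
Almost surely, $\Lasso(\cdot,\mu)$ has a unique minimizer $x(\mu)$ for every $\mu>0$, which is continuous and piecewise affine in $1/\mu$ \cite{tibshirani}.

As in \cite{berthier}, the flow \eqref{eq:flow} starts from $u(0)=\sqrt\varepsilon\beta$, $v(0)=\sqrt\varepsilon\gamma$, where $\beta_i\ne\pm\gamma_i$ for all $i$. We set $x^\varepsilon=u\circ v$, rescale time as $t=\frac s2\log\frac1\varepsilon$, and denote by $\overline x^\varepsilon(s)$ the average of $x^\varepsilon$ over rescaled times in $[0,s]$. The limit $\varepsilon\to0$ is always taken with the data fixed.

\subsection{Exact connection to the lasso below the threshold}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime} and fix $\delta\in(0,1)$. With high probability, the following holds for every $s>0$ such that $\|x(s)\|_0\le(1-\delta)k_*$:
\begin{enumerate}
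\item[(1)] for every $i$, $\mu\mapsto|x_i(\mu)|$ is nondecreasing on $(0,s]$;
\item[(2)] $\overline x^\varepsilon(s)\to x(s)$ as $\varepsilon\to0$.
\end{enumerate}
\end{theorem}

In this range, every property of the lasso is thus a property of the limiting averaged DLN, with no loss in the constants. The hypothesis on $s$ can be checked from the data.

The lasso and infinitesimal forward stagewise regression are obtained from least angle regression by modifications that are triggered only when a coefficient would hit zero or move against its sign \cite[Sec.~3]{efron}. By (1), neither is triggered. The four procedures therefore follow the same path during the first $(1-\delta)k_*$ steps.

\subsection{Separation from the lasso above the threshold}

We say that the DLN \emph{leaves the lasso path by sparsity $k$} if there is a nonempty open interval on which $\|x(s)\|_0\le k$ and on which $\overline x^\varepsilon(s)\to x(s)$ holds for at most countably many $s$.

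\begin{theorem}\label{thm:converse}
Assume \eqref{eq:regime} and fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(1)] Let $d=n^{1+o(1)}$. For every $\sigma>0$ and every $x^\star$ with $\|x^\star\|_0\le d/2$, with high probability, the lasso removes a variable during its first $(1+\delta)k_*$ steps, and the DLN leaves the lasso path by sparsity $(1+\delta)k_*$.
\item[(2)] Let $d=n^{O(1)}$. There exist $x^\star$ and $\sigma>0$ such that, with high probability, the DLN leaves the lasso path by sparsity $(1+\delta)k_*$.
\end{enumerate}
\end{theorem}

For instance, when $d$ is proportional to $n$, the separation occurs at sparsity $(1+o(1))\,n/(2\log n)$, whether the response is pure noise or is dominated by a sparse signal.

\subsection{Related work and final remarks}

\paragraph*{Additional related work.}
The limit of \eqref{eq:flow} as $\varepsilon\to0$ jumps from saddle to saddle \cite{berthier23,pesme}, and is an inverse scale space flow \cite{bpv,osher}. Statistical analyses of early-stopped DLNs have met a square-root barrier. The restricted isometry assumption of \cite{vaskevicius} and the analysis of the limiting trajectory in \cite{decleves} both require a number of Gaussian observations that is quadratic in the sparsity.

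Deterministic criteria for monotonicity include the positive cone condition \cite{efron}, which amounts to diagonal dominance of the inverse Gram matrix \cite{duan}. Donoho and Tsaig \cite{donoho} gave a coherence criterion under which a noiseless $k$-sparse signal is found in $k$ steps. For such signals and random designs, they observed empirically that this property persists up to $k\approx n/(2\log d)$. The same quantity is Wainwright's threshold for support recovery \cite{wainwright}, and his mechanism is the one behind Thm.~\ref{thm:converse}(2). These two results concern regimes where only true variables are selected. Thm.~\ref{thm:main} and Thm.~\ref{thm:converse}(1) hold whichever variables are selected. The closest earlier statement of this kind that we know is the bound $c\sqrt{n/\log d}$ of \cite[Thm.~3]{su}.

Our decoupling lemma applies the classical independence between regression coefficients and residual covariances in Gaussian models \cite[Thm.~3.2.10]{muirhead}. It is in the spirit of leave-one-out arguments \cite{javanmard}, but involves no approximation.

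\paragraph*{Final remarks.}
The proofs use Gaussianity in an essential way, and we do not quantify how small $\varepsilon$ must be. When $d$ is polynomially larger than $n$, we identify the threshold in the worst case over signals, but not for each signal. We also make no claim on the size of the deviation past the threshold.

\section{The correlated case --- statement of the result}\label{sec:cor}

\paragraph*{Setting.}
The rows of $X$ are now independent $N(0,\Sigma)$ vectors, where $\Sigma$ is positive definite with unit diagonal. The rest of the model is unchanged, and $n,d$ are arbitrary. We assume that there are $a,A>0$ such that, for every principal submatrix $\Sigma'$ of $\Sigma$ and every diagonal sign matrix $D$,
\begin{equation}\label{eq:cone}
(D\Sigma'D)^{-1}\one\ge a\one,\qquad \|(\Sigma')^{-1}\|_{\infty\to\infty}\le A.
\end{equation}

\begin{theorem}\label{thm:cor}
There is a universal constant $c>0$ such that, under \eqref{eq:cone}, with probability at least $1-(2d)^{-10}$, conclusions (1) and (2) of Thm.~\ref{thm:main} hold for every $s>0$ such that
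\[
\|x(s)\|_0\le c\,\frac{a^2}{A^3}\,\frac{n}{\log(2d)}.
\]
\end{theorem}

Strong correlations are allowed. Take $\Sigma_{ij}=\rho^{|i-j|}$ with any $|\rho|<1$. Every $(\Sigma')^{-1}$ is tridiagonal. Each of its rows has a diagonal entry $\frac1{1-\rho_1^2}+\frac1{1-\rho_2^2}-1$ and off-diagonal entries of moduli $\frac{\rho_1}{1-\rho_1^2}$ and $\frac{\rho_2}{1-\rho_2^2}$, for some $\rho_1,\rho_2\in[0,|\rho|]$. Hence \eqref{eq:cone} holds with $a=1/A=(1-|\rho|)/(1+|\rho|)$.

\section{The correlated case --- proof of the result}\label{sec:proof-cor}

Secs.~\ref{sec:patterns}--\ref{sec:decoupling} hold for any positive definite $\Sigma$ and are used again in Sec.~\ref{sec:proof-iso}.

\paragraph*{Additional notations for the proofs.}
Let $Z=[X,\xi]$ and $b=(x^\star,\sigma)\in\R^{d+1}$, so that $y=Zb$. We identify $\R^d$ with a subspace of $\R^{d+1}$, and extend $\Sigma$ to the covariance of a row of $Z$.

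An \emph{atom} is one of the $2d$ vectors $\pm e_1,\dots,\pm e_d$. For an atom $i$ and $w\in\R^{d+1}$, we write $w_i=\ip iw$ and $X_i=Zi$. A \emph{pattern} is a set $S$ of at most $n$ atoms with no opposite pair, that is, a signed support. The matrix with columns $X_i$, $i\in S$, is denoted $X_S$. A vector $\omega\in\Span S$ is \emph{balanced} if $\sum_{i\in S}\omega_i=0$.

\subsection{Sketch of proof of Thm.~\ref{thm:cor}}

While its signed support is $S$, the lasso moves in the direction $g=(X_S^\top X_S)^{-1}\one$. We must show that $g>0$. Take $\Sigma=I$ for simplicity. For a fixed $S$, the coordinates of $g$ are of order $\|g\|/\sqrt{|S|}$ and fluctuate by $\|g\|/\sqrt n$. However, $S$ depends on the data, and a union bound over all patterns only reaches $|S|\approx\sqrt{n/\log d}$.

Instead, we fix two atoms $i,j$ and drop their sign constraints. The resulting path agrees with the lasso whenever $i$ and $j$ are active. Conditionally on the patterns that it visits, $g_i-g_j$ is exactly Gaussian. A union bound over pairs and over \emph{visited} patterns then gives $|g_i-g_j|\le C\|g\|\sqrt{\log d/n}$. The number of visited patterns is bounded by a recursion, as a long path must remove many variables.

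\subsection{Patterns and relaxed paths}\label{sec:patterns}

For a pattern $S$, let $g^S,f^S\in\Span S$ have coordinates $(X_S^\top X_S)^{-1}\one$ and $(X_S^\top X_S)^{-1}X_S^\top y$. Define
\[
z^S(\mu)=\mu f^S-g^S,\qquad h^S(\mu)=\mu b-z^S(\mu),\qquad \theta^S(\mu)=Zh^S(\mu).
\]
Then $\ip{X_i}{\theta^S(\mu)}=1$ for $i\in S$, and $h^S(0)=g^S$. If $S\neq\emptyset$, then $\sum_{i\in S}g^S_i>0$. We call $S$ \emph{bad} if $g^S_i\le0$ for some $i\in S$.

For $I\subset S$, let $T_I(S)$ be the open interval of all $\mu>0$ such that
\begin{equation}\label{eq:visit}
z^S_j(\mu)>0\quad(j\in S\setminus I),\qquad \ip{X_j}{\theta^S(\mu)}<1\quad(j\notin S).
\end{equation}
We say that $S$ is \emph{$I$-visited} if $T_I(S)\ne\emptyset$. An $I$-visited pattern $S$ is also $R$-visited whenever $I\subset R\subset S$. For $I=\emptyset$, \eqref{eq:visit} gives the optimality conditions of the lasso, so that
\begin{equation}\label{eq:segment}
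x(\mu)=f^S-g^S/\mu,\qquad\mu\in T_\emptyset(S).
\end{equation}
In general, consider the polyhedron $K=\{\theta:\|X^\top\theta\|_\infty\le1\}$ and its face $K_I=\{\theta\in K:\ip{X_i}\theta=1,\ i\in I\}$. On $T_I(S)$, the vector $\theta^S(\mu)$ is the projection of $\mu y$ onto $K_I$, with multipliers $z^S(\mu)$. We call this curve of projections the \emph{$I$-path}.

\begin{lem}\label{lem:path}
Almost surely, the following holds whenever $K_I\ne\emptyset$. The intervals $T_I(S)$ are disjoint and cover $(0,\infty)$ except for finitely many knots. The inequalities \eqref{eq:visit} of the first pattern are strict at $\mu=0$. At a knot, the two adjacent patterns differ by one atom $j\notin I$, and for both of them only the inequality indexed by $j$ fails to be strict.
\end{lem}

\begin{proof}
As $\sigma>0$, $(X,y)$ has a density. Almost surely, the constraints that are tight at any point of $K$ are linearly independent, so the multipliers are unique and continuous in $\mu\ge0$. Call $j\notin I$ degenerate at $\mu$ if it is tight with a zero multiplier. Then $\ip{X_j}{\theta^S(\mu)}=1$, where $S$ consists of $I$ and of the atoms with positive multipliers. For a fixed $S$, the affine functions $\ip{X_j}{\theta^S(\cdot)}-1$, $j\notin S$, almost surely do not vanish at $0$, and no two of them share a root. Degeneracy thus occurs at finitely many positive values of $\mu$, for one atom at a time. Near such a value, the pattern is $S$ or $S\cup\{j\}$. Each of them can occur on one side only, since its inequality indexed by $j$ is affine.
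\end{proof}

Let $N_I(m)$ be the number of $I$-visited patterns of size at most $m$, and $B_I(m)$ the number of those that are bad. Set
\[
\cN(m)=\max_{I\ne\emptyset}\E N_I(m).
\]
If the $I$-path removes $j$ from $S$ at a knot $\mu$, then $z^S_j$ decreases to zero there. Hence
\begin{equation}\label{eq:removal}
f^S_j<0,\qquad g^S_j=\mu f_j^S<0,
\end{equation}
and $S$ is bad. For each $l$, the number of steps from size $l$ to $l+1$ exceeds the number of steps from $l+1$ to $l$ by at most one. Every pattern but the last is followed by a step, so
\begin{equation}\label{eq:count}
N_I(m)\le m+2+2B_I(m+1).
\end{equation}

We also record a property of the projection $\theta(\mu)$ of $\mu y$ onto any closed convex set. For $\mu\le\mu'$, we have $\ip{\theta(\mu)}{\theta(\mu')-\theta(\mu)}\ge\mu\ip y{\theta(\mu')-\theta(\mu)}\ge0$, and therefore
\begin{equation}\label{eq:energy}
\|\theta(\mu')-\theta(\mu)\|^2\le\|\theta(\mu')\|^2-\|\theta(\mu)\|^2.
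\end{equation}

\subsection{From patterns to the DLN dynamics}

\begin{lem}\label{lem:dln}
\begin{enumerate}
\item[(1)] If $B_\emptyset(k+2)=0$, then conclusions (1) and (2) of Thm.~\ref{thm:main} hold for every $s$ with $\|x(s)\|_0\le k$.
\item[(2)] If $S$ is $\emptyset$-visited and $f^S_j<0$ for some $j\in S$, then the DLN leaves the lasso path by sparsity $|S|$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) We may take $k$ to be an integer. The pattern just before $s$ has size at most $k+1$. By \eqref{eq:removal}, the path never steps down from size $k+2$, so all earlier patterns have size at most $k+1$ too. None of them is bad, and monotonicity follows from \eqref{eq:segment}.

We now use \cite[Thm.~2.2]{berthier}. It implies that $\Lasso(\overline x^\varepsilon(s),s)\to\min\Lasso(\cdot,s)$ provided that $x(\cdot)$ is locally absolutely continuous and that the positive and negative parts of each $\mu x_i(\mu)$ are nondecreasing on $(0,s]$. Both conditions hold. As $\Lasso(\cdot,s)$ is coercive with a unique minimizer, $\overline x^\varepsilon(s)\to x(s)$.

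(2) By symmetry, assume that $j$ is a positive atom. Write $x^\varepsilon_j=p_+^2-p_-^2$ with $p_\pm=(u_j\pm v_j)/2$. By \eqref{eq:flow}, $\mathrm dp_-/\mathrm dt=p_-\,\partial_j\ell(x^\varepsilon)$, which integrates to
\[
p_-(s)^2=\tfrac14(\beta_j-\gamma_j)^2\,\varepsilon^{1+c^\varepsilon(s)},\qquad c^\varepsilon(s)=s\ip{X_j}{y-X\overline x^\varepsilon(s)}.
\]
The loss decreases along the flow, so $c^\varepsilon$ is Lipschitz, uniformly in $\varepsilon<1$. Suppose that $\overline x^\varepsilon(s_1)\to x(s_1)$ for some $s_1\in T_\emptyset(S)$. Then $c^\varepsilon(s_1)\to1$, so $x^\varepsilon_j\ge-O(\varepsilon)$ on a fixed neighborhood of $s_1$. For $s_2>s_1$ close to $s_1$, this gives
\[
\liminf_{\varepsilon\to0}\big(s_2\overline x^\varepsilon_j(s_2)-s_1\overline x^\varepsilon_j(s_1)\big)\ge0>(s_2-s_1)f_j^S=s_2x_j(s_2)-s_1x_j(s_1).
\]
Convergence therefore fails at $s_2$. The points of convergence in $T_\emptyset(S)$ are isolated on the right, hence countable.
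\end{proof}

\subsection{The decoupling lemma}\label{sec:decoupling}

\begin{lem}\label{lem:dec}
Fix a pattern $I$ and a balanced $\omega\in\Span I$ with $\|\omega\|_\Sigma=1$. Let $Qw=w-\ip\omega w_\Sigma\,\omega$ and $\chi=\|Z\omega\|$, so that $\chi^2\sim\chi^2_n$. There are a $\sigma$-field $\cG$ and a centered Gaussian vector $G$ with $\E\ip Gw^2=\|Qw\|_\Sigma^2$ such that $\cG,G,\chi$ are independent and, for all patterns $S\supset I$:
\begin{enumerate}
\item[(1)] the interval $T_I(S)$ and the function $Qh^S(\cdot)$ are $\cG$-measurable;
\item[(2)] $\ip\omega{h^S(\mu)}_\Sigma=\ip G{Qh^S(\mu)}/\chi$ for all $\mu\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
The vector $U=Z\omega\sim N(0,I_n)$ is independent of $ZQ$. Let $P$ be the orthogonal projection onto $U^\perp$, and set
\[
G=-(ZQ)^\top U/\|U\|,\qquad W=(ZQ)^\top P(ZQ),\qquad\cG=\sigma(W).
\]
Given $U$, the variables $G$ and $W$ are independent, and their laws do not depend on $U$. This proves the independence statement.

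Let $h=h^S(\mu)$. As $\omega$ is balanced,
\[
\ip U{Zh}=\sum_{i\in I}\omega_i\ip{X_i}{\theta^S(\mu)}=0.
\]
Expanding $Zh=\ip\omega h_\Sigma U+ZQh$ gives (2). It also gives $Zh=PZQh$, hence $Z^\top\theta^S(\mu)=WQh$. Thus $Qh$ is an element $w$ of $Q(\mu b+\Span S)$ with $(Ww)_i=1$ for all $i\in S$. It is the only one, since $W$ is positive definite on $Q\Span S\subset\Span S$. So $Qh$ and $Z^\top\theta^S(\mu)$ are $\cG$-measurable. Finally, $z_j^S(\mu)=\mu b_j-(Qh)_j$ for $j\in S\setminus I$. All the inequalities \eqref{eq:visit} are therefore $\cG$-measurable.
\end{proof}

If $w$ is $g^S$ or $g^S-g^{S'}$, with $S,S'\supset I$, we obtain
\begin{equation}\label{eq:student}
\Prob\big(|\ip\omega w_\Sigma|>t\|w\|_\Sigma\,\big|\,\cG\big)\le\E e^{-t^2\chi^2/2}=(1+t^2)^{-n/2}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:cor}}

Let $k$ be the integer part of the bound in the theorem, or $d$ if this is smaller. If $k=0$, then $x(s)=0$ forces $x(\mu)=0$ for $\mu\le s$, and the proof of Lemma~\ref{lem:dln}(1) applies. Assume $k\ge1$, and let $m_0=k+2$ and $t^2=80\log(2d)/n$. Note that $a\le1\le A$. If $c$ is small enough, then $t\le1$ and $2t\sqrt{2Am_0}\le a/(2A)$.

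Let $|S|\le2m_0$. Write $g=g^S$, $p=((\Sigma g)_i)_{i\in S}$ and $\Sigma_S=(\ip ij_\Sigma)_{i,j\in S}$. Suppose that
\begin{equation}\label{eq:corflat}
|p_i-p_j|\le2t\|g\|_\Sigma\qquad(i,j\in S).
\end{equation}
Let $p_0$ be a coordinate of $p$ of largest modulus. Then $\|g\|_\Sigma^2=\ip p{\Sigma_S^{-1}p}\le A|S|p_0^2$, so $\|p/p_0-\one\|_\infty\le a/(2A)$. By \eqref{eq:cone}, all coordinates of $g=\Sigma_S^{-1}p$ have the sign of $p_0$. Their sum is positive, so $S$ is not bad.

A bad $I$-visited pattern thus violates \eqref{eq:corflat} for some pair $i,j$, and it is $(I\cup\{i,j\})$-visited. We apply Lemma~\ref{lem:dec} and \eqref{eq:student} to $I\cup\{i,j\}$ and $\omega=(i-j)/\|i-j\|_\Sigma$. Since $\|i-j\|_\Sigma\le2$ and $(1+t^2)^{-n/2}\le(2d)^{-20}$, summing over pairs gives, for every $I$,
\[
\E B_I(m)\le(2d)^{-18}\cN(m)\qquad(m\le2m_0).
\]
By \eqref{eq:count}, $\cN(m)\le m+2+(2d)^{-17}\cN(m+1)$ for integers $m<2m_0$. We iterate $m_0$ times and use the trivial bound $\cN(2m_0)\le(2d)^{4m_0}$. This gives $\cN(m_0)\le4m_0+5\le17d$, hence $\E B_\emptyset(m_0)\le(2d)^{-10}$. Lemma~\ref{lem:dln}(1) concludes. \qed

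\section{The isotropic case --- proofs of the results}\label{sec:proof-iso}

From now on $\Sigma=I$, \eqref{eq:regime} holds and $n$ is large. In particular, $k_*\to\infty$ and $k_*=o(n)$. All estimates are uniform in $b$ and in the patterns.

\subsection{Sketch of proof of Thm.~\ref{thm:main}}

The previous argument loses constant factors in three places.

First, a difference $g_i-g_j$ has twice the variance of one coordinate. We compare $g_i$ with the mean of $g$ over a large set $J$ instead.

Second, a union bound over $J$ costs $d^{|J|}$. To avoid it, we keep the sign constraints of $J$. Conditioning on them biases the Gaussian variable of Lemma~\ref{lem:dec}, but Sec.~\ref{sec:bias} shows that the bias is essentially in our favor. A given atom is then responsible for a fraction at most $d^{-1-\kappa}$ of the visited patterns being bad (Sec.~\ref{sec:outliers}).

Third, a union bound along the path costs a factor $k_*$. We recover it in Sec.~\ref{sec:end} by showing that a bad pattern is preceded by order $k_*$ nearly bad ones.

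\subsection{A typical event}

There are at most $e^{3n}$ patterns of size at most $4k_*$.

\begin{lem}\label{lem:omega}
There are a constant $C_0\geq1$ and an event $\Omega$ with $\Prob(\Omega^c)\le e^{-4n}$ on which
\begin{align}
&C_0^{-1}\sqrt n\,\|w\|\le\|Zw\|\le C_0\sqrt n\,\|w\|\qquad(w\in\Span(S,b),\ |S|\le4k_*),\label{eq:rip}\\
&\frac1{\|\theta\|}\ge\max\Big(C_0^{-1},\ \sqrt{2\log(d/n)}-\sqrt{6\log\log d}-C_0\Big)\qquad(\theta\in K).\label{eq:radius}
\end{align}
\end{lem}

\begin{proof}
The extreme singular values of a standard Gaussian $N\times m$ matrix with $m\le(1-c)N$ satisfy $\Prob(s_{\min}\le t\sqrt N)\le(Ct)^{N-m+1}$ and $\Prob(s_{\max}\ge(2+t)\sqrt N)\le e^{-t^2N/2}$ \cite{chen,davidson}. A union bound gives \eqref{eq:rip}. The first bound in \eqref{eq:radius} follows from $\|X^\top\theta\|_\infty\ge\|X^\top\theta\|/\sqrt d$.

The second bound is a version of Gluskin's estimate \cite{gluskin}. It is trivial if $d\le n\log^3d$. Otherwise, let $\alpha^2=2\log(d/(n\log^3d))$. For a fixed unit vector $\theta$,
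\[
\Prob(\|X^\top\theta\|_\infty\le\alpha)\le\exp\big(-cd\,e^{-\alpha^2/2}/(1+\alpha)\big)\le e^{-n\log^2d}.
\]
We take a union bound over an $n^{-1/2}$-net of the sphere, of size at most $(3\sqrt n)^n$, and use $\|X_i\|\le C_0\sqrt n$.
\end{proof}

The event $\Omega^c$ contributes at most $e^{-n}$ to each expected number of patterns below. On $\Omega$, let $1\le|S|\le4k_*$, $h=h^S(\mu)$ and $\theta=Zh$. Let $\omega\in\Span S$ be a balanced unit vector, with $Q$ as in Lemma~\ref{lem:dec}. We have $\|\theta\|^2=\ip\theta{ZQh}$ and $\ip{X_i}\theta=1$ for $i\in S$. Hence
\begin{equation}\label{eq:Qh}
\|Qh\|\ge C_0^{-2}\max(\|h\|,1/n),\qquad\text{and}\qquad\|h\|\le C_0^2/\sqrt n\ \text{ if }\theta\in K.
\end{equation}

\subsection{A polynomial bound on the number of patterns}

\begin{lem}\label{lem:poly}
$\cN(2k_*)\le d^{16}$.
\end{lem}

\begin{proof}
Fix $I\ne\emptyset$, $i\in I$ and $m\le4k_*-1$. Each $I$-visited pattern but the first starts at a knot. Let $S$ be the larger pattern at this knot, and $j\in S$ the atom that is added or removed. The knot is the root of $z_j^S$, so it is determined by $(j,S)$. Thus $N_I(m)\le1+\sum_jY_j$, where $Y_j$ counts the $(I\cup\{j\})$-visited patterns $S$ of size at most $m+1$ such that $z^S_j$ vanishes on the closure of $T_{I\cup\{j\}}(S)$.

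Fix $j$, let $\theta(\mu)$ be the $(I\cup\{j\})$-path, and work on $\Omega$. By \eqref{eq:energy} and \eqref{eq:radius},
\[
\psi(\mu)=\|\theta(\mu)\|^2+\min(\mu|b_j|,1)
\]
is nondecreasing and at most $C$. It increases by more than $d^{-14}$ on at most $Cd^{14}$ of the intervals of this path. Consider any other interval counted by $Y_j$, with left endpoint $\mu^-$ and $z^S_j(\mu)=0$. By \eqref{eq:energy} and \eqref{eq:rip}, $\|h^S(\mu)-h^S(\mu^-)\|\le d^{-7}$. Also $\mu|b_j|=|h^S_j(\mu)|<1$, so $(\mu-\mu^-)|b_j|\le d^{-14}$. Therefore $|z_j^S(\mu^-)|\le2d^{-7}$.

Apply Lemma~\ref{lem:dec} to $I\cup\{j\}$ and $\omega=(j-i)/\sqrt2$. Given $(\cG,\chi)$, the variable $z^S_j(\mu^-)$ is Gaussian with standard deviation $\|Qh^S(\mu^-)\|/(\sqrt2\chi)$. This is at least $cn^{-3/2}$ on $\Omega$, by \eqref{eq:Qh}. Whenever it is at least $cn^{-3/2}$, the conditional probability that $|z_j^S(\mu^-)|\le2d^{-7}$ is at most $Cn^{3/2}d^{-7}$. Summing over $S$ and $j$, and using $n\le d$,
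\[
\cN(m)\le Cd^{15}+d^{-4}\cN(m+1).
\]
We iterate $\lfloor2k_*\rfloor$ times from $m=2k_*$. The remainder is at most $d^{-4(2k_*-1)}e^{3n}=d^4e^{-n}\le1$.
\end{proof}

We say that $w$ is \emph{flat} on a set $R$ of atoms if $|w_i-w_j|\le11\|w\|/\sqrt{k_*}$ for all $i,j\in R$. A pattern $S$ is flat if $g^S$ is flat on $S$. In this case,
\begin{equation}\label{eq:sup}
\|g^S\|_\infty\le\big(|S|^{-1/2}+11k_*^{-1/2}\big)\|g^S\|.
\end{equation}

\begin{lem}\label{lem:flat}
\begin{enumerate}
\item[(1)] For every $I$, the expected number of $I$-visited patterns of size at most $2k_*$ that are not flat is at most $d^{-3}$.
\item[(2)] With high probability, for every atom $i$ and all $\{i\}$-visited patterns $S,S'$ of size at most $2k_*$, the vector $g^S-g^{S'}$ is flat on $S\cap S'$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:student}, a given pair of atoms violates flatness with conditional probability at most $d^{-50}$. For (1), sum over pairs $j,l$ and over $(I\cup\{j,l\})$-visited patterns, using Lemma~\ref{lem:poly}. For (2), fix $i,j,l$. The variable $N_{\{i,j,l\}}(2k_*)$ is $\cG$-measurable and exceeds $d^{20}$ with probability at most $d^{-4}$. The total probability of failure is thus at most $(2d)^3(d^{-4}+d^{40}d^{-50})$.
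\end{proof}

\subsection{The sign of the selection bias}\label{sec:bias}

The \emph{entry atom} of an $I$-visited pattern is the atom by which it differs from its predecessor on the $I$-path, if it has one. For $I\subset R\subset S$, define the event
\[
E(I,R,S)=\big\{S\text{ is $R$-visited, and }z^S_j(\inf T_R(S))>0\text{ for all }j\in R\setminus I\big\}.
\]
On this event, $S$ is $I$-visited and $\inf T_I(S)=\inf T_R(S)$. Conversely, by Lemma~\ref{lem:path}, the event holds if $S$ is $I$-visited and $R$ does not contain its entry atom.

Apply Lemma~\ref{lem:dec} to $R$ and a balanced unit vector $\omega\in\Span R$. With $\mu^-=\inf T_R(S)$ and $h=h^S(\mu^-)$,
\begin{equation}\label{eq:select}
z_j^S(\mu^-)=\mu^-b_j-(Qh)_j-\omega_j\ip G{Qh}/\chi.
\end{equation}
Hence $E(I,R,S)$ depends on $G$ only through $\ip G{Qh}$. Its effect on $g^S$ is governed by the angle between $g^S$ and $h$, which we now bound.

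\begin{lem}\label{lem:angle}
Fix $\eta,c_1>0$ and $I\ne\emptyset$. The expected number of $I$-visited patterns $S$ with $c_1k_*\le|S|\le2k_*$ and
\[
\ip{g^S}h<-\eta\|g^S\|\|h\|,\qquad\text{where }h=h^S(\inf T_I(S)),
\]
is at most $d^{-2}$.
\end{lem}

\begin{proof}
Fix a small $\zeta>0$. We may restrict the count to $\Omega$ and to flat patterns. Write $g=g^S$ and $m=|S|$. Let $R$ be $S$ deprived of its entry atom, if this atom belongs to $S$, and $R=S$ otherwise. Given $S$, there are at most $m+1$ possible sets $R$. Let $e=|R|^{-1/2}\sum_{i\in R}i$.

\emph{Step 1: $\ip eh\ge-C\zeta\|h\|$, except for an expected number $e^{-cn}$ of patterns.}
For fixed $S,R$ and a fixed unit vector $w\in\Span(S,b)$, the variable
\[
\Xi(w)=\frac{\ip{Ze}{Zw}}{\|Zw\|}-\ip ew\|Zw\|=\Big\langle Z(e-\ip eww),\frac{Zw}{\|Zw\|}\Big\rangle
\]
is centered Gaussian with variance at most $1$. On $\Omega$, $\Xi$ is $C\sqrt n$-Lipschitz on the unit sphere of $\Span(S,b)$. This sphere has nets of any fixed mesh with $e^{o(n)}$ points, and there are at most $(2\mathrm ed/m)^m$ patterns of size $m$. So, except for an expected number $e^{-cn}$ of pairs $(S,R)$,
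\[
\sup_w\Xi(w)\le\sqrt{2m\log(2\mathrm ed/m)}+\zeta\sqrt n\le\sqrt{2m\log(d/n)}+2\zeta\sqrt n,
\]
where we used $m=o(n)$. Now take $w=h/\|h\|$. As $Zh\in K$, \eqref{eq:radius} gives
\[
\frac{\ip{Ze}{Zw}}{\|Zw\|}=\frac{\sqrt{|R|}}{\|Zh\|}\ge\sqrt{2m\log(d/n)}-\zeta\sqrt n.
\]
Hence $\ip ew\|Zw\|\ge-3\zeta\sqrt n$, and \eqref{eq:rip} proves the claim.

\emph{Step 2: decoupling along a net.}
For each $R$, fix a $\zeta$-net of the balanced unit vectors of $\Span R$, with $e^{o(n)}$ points. Apply Lemma~\ref{lem:dec} to $R$ and to $\omega$ in this net, and let $t=\ip{Qg}{Qh}/\|Qh\|^2$. Given $\cG$, $\chi$ and $\ip G{Qh}$, the variable
\[
\ip\omega{g-th}=\ip G{Qg-tQh}/\chi
\]
is centered Gaussian with variance at most $\|Qg\|^2/\chi^2$. By \eqref{eq:select},
\[
\Prob\big(E(I,R,S),\ \chi\ge\sqrt n/C_0,\ |\ip\omega{g-th}|>\zeta\|g\|\big)\le e^{-\zeta^2n/(2C_0^2)}\,\Prob(E(I,R,S)).
\]
We sum over $\omega,R,S$ and use Lemma~\ref{lem:poly}. Except for an expected number $e^{-cn}$ of patterns, $|\ip\omega{g-th}|\le\zeta\|g\|$ for every $\omega$ in the net.

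\emph{Step 3: conclusion.}
Consider a pattern that is not one of these exceptions, and rescale $g$ and $h$ to unit norm. By \eqref{eq:sup}, $\|g\|_\infty\le\zeta$. Since $\sum_{i\in S}g_i>0$, we get $\ip eg\ge-\zeta$. Let $P$ be the orthogonal projection onto the balanced vectors of $\Span R$. By Step 1,
\[
\ip gh-\ip{Pg}{Ph}=\ip eg\ip eh+\sum_{j\in S\setminus R}g_jh_j\ge-C\zeta.
\]
Choose $\omega$ in the net within $\zeta$ of the direction of $Ph$, or arbitrarily if $Ph=0$. Then $\ip\omega g\ip\omega h$ is within $2\zeta$ of $\ip{Pg}{Ph}$. Therefore $\ip{Qg}{Qh}\ge-C\zeta$, and $t\ge-C\zeta$ by \eqref{eq:Qh}. By Step 2,
\[
\ip gh=\ip{Qg}{Qh}+\ip\omega g\ip\omega h\ge-C\zeta+t\ip\omega h^2-\zeta\ge-C'\zeta.
\]
The constant $C'$ does not depend on $\zeta$, so we can take $\zeta=\eta/C'$.
\end{proof}

\subsection{Counting outliers}\label{sec:outliers}

An atom $i\in S$ is a \emph{$(t,c_1)$-outlier} of $S$ if at least $c_1k_*$ atoms $j\in S$ satisfy
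\begin{equation}\label{eq:outlier}
g^S_j-g^S_i\ge t\|g^S\|/\sqrt{k_*}.
\end{equation}

\begin{lem}\label{lem:outlier}
Let $\delta\in(0,1)$. A flat bad pattern of size at most $(1-\delta)k_*$ has a $(1+\delta/4,\delta/242)$-outlier.
\end{lem}

\begin{proof}
Let $i\in S$ minimize $g_i$, where $g=g^S$. Since $g_i\le0<\sum_{j\in S}g_j$, we have $\sum_{j\in S}(g_j-g_i)^2\ge\|g\|^2$. The atoms that violate \eqref{eq:outlier} contribute at most $(1-\delta)(1+\delta/4)^2\|g\|^2\le(1-\delta/2)\|g\|^2$ to this sum. Each other atom contributes at most $121\|g\|^2/k_*$.
\end{proof}

The sharp constant comes from the next proposition.

\begin{proposition}\label{prop:outliers}
Fix $t>1$ and $c_1>0$. There is $\kappa>0$ such that, for all $m\le2k_*$, all patterns $I$ and all $i\in I$, the expected number of $I$-visited patterns of size at most $m$ in which $i$ is a $(t,c_1)$-outlier is at most $d^{-1-\kappa}(\cN(m)+1)$.
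\end{proposition}

\begin{proof}
Choose an integer $L$ and numbers $1<t_2<t_1<t_0=t/\sqrt{1+1/L}$. Let $D=L+20$ and $\eta'=(t_1-t_2)/\sqrt D$.

\emph{A Gaussian inequality.}
Let $A_1,A_2$ be jointly Gaussian standard variables with correlation $\rho\ge-\eta'$. For every $q\in\R\cup\{+\infty\}$,
\begin{equation}\label{eq:gauss}
\Prob\big(A_1\ge t_1\sqrt{2\log d},\ A_2<q\big)\le d^{-t_2^2}\,\Prob(A_2<q)+d^{-D}.
\end{equation}
Indeed, if $\rho\ge0$, the two events are negatively correlated. If $\rho<0$, write $A_1=\rho A_2+\sqrt{1-\rho^2}A_3$, with $A_3$ standard and independent of $A_2$. Then $A_1\ge t_1\sqrt{2\log d}$ forces $A_2<-\sqrt{2D\log d}$ or $A_3\ge t_2\sqrt{2\log d}$.

\emph{Each outlier has many witnesses.}
Let $\eta=\eta'/(2C_0^4)$. At a cost $O(d^{-2})$, we restrict the count to $\Omega$ and to flat patterns that are not counted in Lemma~\ref{lem:angle}. Let $Y$ be this restricted count, and let $S$ be one of its patterns, with $g=g^S$ and $h=h^S(\inf T_I(S))$. There are at least $ck_*^L$ sets $J$ of $L$ atoms that satisfy \eqref{eq:outlier} and avoid the entry atom. For such a set, let
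\[
R=I\cup J,\qquad\omega=\frac1{\sqrt{1+1/L}}\Big(\frac1L\sum_{j\in J}j-i\Big).
\]
Then $E(I,R,S)$ holds, and $\ip\omega g\ge t_0\|g\|\sqrt{2\log d/n}$. In the notation of Lemma~\ref{lem:dec} for $R$ and $\omega$, set
\[
A_1=\frac{\ip G{Qg}}{\|Qg\|},\qquad A_2=\frac{\ip G{Qh}}{\|Qh\|},\qquad\rho=\frac{\ip{Qg}{Qh}}{\|Qg\|\|Qh\|}.
\]
By flatness, $|\ip\omega g|=o(\|g\|)$, so $\ip{Qg}{Qh}\ge-2\eta\|g\|\|h\|$. By \eqref{eq:Qh}, $\rho\ge-\eta'$. Thus the pair $(S,J)$ realizes the event
\[
F(S,J)=E(I,R,S)\cap\{\rho\ge-\eta'\}\cap\big\{A_1\ge t_0\chi\sqrt{2\log d/n}\big\}.
\]

\emph{Counting the witnesses.}
Now fix $S$ and $J\subset S\setminus\{i\}$. Condition on $(\cG,\chi)$, on the event that $S$ is $R$-visited, and take $h=h^S(\inf T_R(S))$. Then $A_1,A_2$ are standard Gaussian with correlation $\rho$. We have $\omega_j>0$ for all $j\in R\setminus I$, because $i\in I$. By \eqref{eq:select}, $E(I,R,S)$ therefore takes the form $\{A_2<q\}$. Moreover, $\chi$ is independent of $\cG$ and $\Prob(\chi<\sqrt n\,t_1/t_0)\le e^{-cn}\le d^{-D}$. By \eqref{eq:gauss},
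\[
\Prob(F(S,J))\le d^{-t_2^2}\,\Prob(S\text{ is $I$-visited})+2d^{-D}\,\Prob(S\text{ is $(I\cup J)$-visited}).
\]
Summing over $S$ and $J$, and using Lemma~\ref{lem:poly},
\[
ck_*^L\,\E Y\le d^{-t_2^2}m^L\cN(m)+2(2d)^Ld^{16-D}.
\]
As $m\le2k_*$, any $\kappa<\min(t_2^2-1,1)$ is suitable.
\end{proof}

\begin{lem}\label{lem:linear}
For every fixed $\delta\in(0,1)$, $\cN((1-\delta)k_*)\le2k_*$.
\end{lem}

\begin{proof}
Let $m+1\le(1-\delta/2)k_*$. By Lemma~\ref{lem:outlier}, a flat bad $I$-visited pattern of size at most $m+1$ has an outlier $i$, and it is $(I\cup\{i\})$-visited. We sum Prop.~\ref{prop:outliers} over the $2d$ atoms, and use Lemma~\ref{lem:flat}(1) and \eqref{eq:count}:
\[
\cN(m)\le m+3+4d^{-\kappa}\cN(m+1).
\]
We iterate $\lceil17/\kappa\rceil$ times from $m=(1-\delta)k_*$, and bound the remainder by Lemma~\ref{lem:poly}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:end}

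By Lemma~\ref{lem:dln}(1), and since $\delta$ is arbitrary, it suffices to show that $B_\emptyset((1-\delta)k_*)=0$ with high probability. We work on the event where:
\begin{itemize}
\item $\Omega$ and the conclusion of Lemma~\ref{lem:flat}(2) hold;
\item for every atom $i$, all $\{i\}$-visited patterns of size at most $2k_*$ are flat;
\item $\ip{X_i}{X_j}<\|X_i\|^2$ for all atoms $i\ne j$.
\end{itemize}
This event has high probability, by Lemma~\ref{lem:flat} and because $\log d=o(n)$. The last condition ensures that the $\{i\}$-path starts with the pattern $\{i\}$.

Suppose that $S$ is $\emptyset$-visited and bad, with $|S|\le(1-\delta)k_*$. It is $\{i\}$-visited for all $i\in S$, hence flat. By Lemma~\ref{lem:outlier}, it has a $(1+\delta/4,c_1)$-outlier $i$, with $c_1=\delta/242$. In particular $|S|\ge c_1k_*$, so $S$ has at least $c_1k_*-1$ predecessors on the $\{i\}$-path.

Let $\tau\in(0,c_1/2)$ be a small constant, and let $S'$ be one of the $\lfloor\tau k_*\rfloor$ closest predecessors. Then $|S\triangle S'|\le\tau k_*$ and $c_1k_*/2\le|S'|\le(1-\delta/2)k_*$. Let $w=g^S-g^{S'}$, and let $w'$ be its component orthogonal to $\Span(S\cap S')$. We have $\ip{X_j}{Zw}=0$ for $j\in S\cap S'$, so $\|Zw\|^2=\ip{Zw}{Zw'}$. By \eqref{eq:rip} and \eqref{eq:sup},
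\[
\|w\|\le C_0^2\|w'\|\le C_0^2\sqrt{\tau k_*}\,\big(\|g^S\|_\infty+\|g^{S'}\|_\infty\big)\le C\sqrt\tau\,\big(\|g^S\|+\|g^{S'}\|\big),
\]
where $C$ does not depend on $\tau$. For small $\tau$, this gives $\|w\|\le C\sqrt\tau\|g^S\|$. At least $c_1k_*/2$ of the atoms $j$ that satisfy \eqref{eq:outlier} for $S$ belong to $S'$. Since $w$ is flat on $S\cap S'$, they satisfy
\[
g^{S'}_j-g^{S'}_i\ge\big(1+\delta/4-C\sqrt\tau\big)\frac{\|g^S\|}{\sqrt{k_*}}\ge(1+\delta/8)\frac{\|g^{S'}\|}{\sqrt{k_*}},
\]
provided that $\tau$ is small enough.

So $i$ is a $(1+\delta/8,c_1/2)$-outlier of at least $\lfloor\tau k_*\rfloor$ patterns of the $\{i\}$-path, all of size at most $(1-\delta/2)k_*$. By Markov's inequality, Prop.~\ref{prop:outliers} and Lemma~\ref{lem:linear}, the probability that this happens for some $i$ is at most
\[
2d\cdot\frac{d^{-1-\kappa}(2k_*+1)}{\lfloor\tau k_*\rfloor}=O(d^{-\kappa}).\qquad\qed
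\]

\subsection{Proof of Theorem \ref{thm:converse}(1)}

We set aside some null variables and show that one of them enters the lasso path and then leaves it. Fix $\kappa>0$ with $1-13\kappa>1/(1+\delta/4)$, and work on $\Omega$.

As $K$ is bounded, the last pattern $S$ of the lasso path satisfies $y=Zf^S$. It thus has size $n$ almost surely, and the path has at least $n$ steps. Suppose that its first $m_2=\lfloor(1+\delta)k_*\rfloor$ steps are all additions. It then visits patterns $S_1\subset S_2$ of sizes $m_1=\lceil(1+\delta/2)k_*\rceil$ and $m_2$. Pick $s_l\in T_\emptyset(S_l)$ and let $\theta_l=\theta^{S_l}(s_l)$. We derive a contradiction on an event of high probability. The theorem then follows from \eqref{eq:removal} and Lemma~\ref{lem:dln}(2).

\emph{Step 1: the position of $\theta_1$ and $\theta_2$.}
Since $d=n^{1+o(1)}$, there are only $e^{o(n)}$ possible pairs $(S_1,S_2)$. By a union bound, $\|X_{S_1}\one\|^2\le(1+o(1))m_1n$ with high probability. By the Cauchy--Schwarz inequality,
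\begin{equation}\label{eq:line}
X_{S_1}^\top\theta=\one\quad\Longrightarrow\quad\|\theta\|^2\ge(1-o(1))\frac{m_1}n\ge\frac{1+\delta/3}{2\log d}.
\end{equation}
This applies to every affine combination of $\theta_1$ and $\theta_2$, and to $\theta^{S_1}(0)$.

We claim that $\|\theta_2-\theta_1\|\ge d^{-\kappa}$ with high probability. Otherwise, with $R=S_2\setminus S_1$, we have $\|X_R^\top\theta_1-\one\|\le C_0\sqrt n\,d^{-\kappa}$. Here $\theta_1=\theta^{S_1}(0)+s_1r$, where $r=y-Zf^{S_1}$ is orthogonal to $\theta^{S_1}(0)$. Fix $S_1$ and $R$, and let $\Pi$ be the projection of $\R^R$ onto the orthogonal complement of $(b_j)_{j\in R}$. The matrix $X_R\Pi$ is independent of $(X_{S_1},y)$. We condition on $X_{S_1}$, $y$ and $\Pi X_R^\top r$, and project out the latter vector as well. We find that a Gaussian vector of dimension $p\ge|R|-2\ge\delta k_*/4$, with covariance $\|\theta^{S_1}(0)\|^2I_p$, lies within $C_0\sqrt n\,d^{-\kappa}$ of a given point. Under \eqref{eq:line}, this has probability at most $(Cd^{-\kappa}\log d)^p\le e^{-cn}$. A union bound over $(S_1,S_2)$ proves the claim.

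\emph{Step 2: deleting null variables.}
Fix a set $H$ of $\lfloor d^{1-10\kappa}\rfloor$ coordinates on which $x^\star$ vanishes, identified with positive atoms. Let $\theta^\circ(\mu)$ be the projection of $\mu y$ onto the polyhedron obtained from $K$ by deleting the columns in $H$. Define $\theta^j(\mu)$ likewise, deleting only the column $j\in H$. As in Lemma~\ref{lem:omega}, these polyhedra lie in a ball of radius $C$ with high probability.

By \eqref{eq:energy}, the curve $(\theta^\circ,\theta^j)$ then has a $d^{-1}$-net with $O(d^2)$ points. It is independent of $X_j$. Hence, with high probability, for all $j\in H$ and all $\mu$,
\begin{equation}\label{eq:loo}
|\ip{X_j}{\theta^\circ}|+|\ip{X_j}{\theta^j}|\le\log d,\qquad|\ip{X_j}{\theta^j-\theta^\circ}|\le\big(\|\theta^j-\theta^\circ\|+d^{-1/2}\big)\log d.
\end{equation}
Let $\theta'$ be $\theta^\circ(s_l)$ or $\theta^j(s_l)$, and let $z=z^{S_l}(s_l)$. By the optimality of $\theta'$,
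\begin{equation}\label{eq:delete}
\|\theta'-\theta_l\|^2\le\ip{s_ly-\theta_l}{\theta'-\theta_l}\le\sum_{i\in S_l,\ i\text{ deleted}}z_i\big(\ip{X_i}{\theta'}-1\big).
\end{equation}
On the deleted coordinates, $z=-h^{S_l}(s_l)$. By \eqref{eq:Qh} and \eqref{eq:loo}, the right-hand side is at most $C\sqrt{|H|/n}\,\log d$. Thus
\begin{equation}\label{eq:close}
\|\theta^\circ(s_l)-\theta_l\|+\|\theta^j(s_l)-\theta_l\|\le d^{-5\kappa/2+o(1)}.
\end{equation}

\emph{Step 3: a null variable that enters and leaves.}
Condition on $y$ and on the columns outside $H$, and take a $d^{-1}$-net of the curve $\theta^\circ$ with $O(d^2)$ points. Call two points $p_1,p_2$ of this net admissible if $\|p_2-p_1\|\ge d^{-\kappa}/2$ and if the point $p_0$ of the line $(p_1p_2)$ closest to the origin satisfies $\|p_0\|^2\ge(1+\delta/4)/(2\log d)$.

For such a pair, let $e$ be the unit vector from $p_1$ to $p_2$. For $j\in H$, consider the event
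\[
-2d^{-\kappa}\le\ip{X_j}e\le-d^{-\kappa},\qquad\Big|\Big\langle X_j,\frac{p_1+p_2}2\Big\rangle-1\Big|\le\frac{d^{-2\kappa}}8.
\]
Given $\ip{X_j}e$ in this range, the second condition asks the independent variable $\ip{X_j}{p_0}$ to lie in an interval of length $d^{-2\kappa}/4$ located at $1+o(1)$. The event thus has probability at least $d^{-3\kappa-1/(1+\delta/4)-o(1)}$. These events are independent for $j\in H$. By the choice of $\kappa$, none occurs with probability at most $\exp(-d^c)$. So, with high probability, every admissible pair has some $j\in H$ with
\[
\ip{X_j}{p_1}\ge1+d^{-2\kappa}/8,\qquad\ip{X_j}{p_2}\le1-d^{-2\kappa}/8.
\]
By Step 1 and \eqref{eq:close}, the net points closest to $\theta^\circ(s_1)$ and $\theta^\circ(s_2)$ are admissible. For the corresponding $j$, \eqref{eq:loo} and \eqref{eq:close} give
\[
\ip{X_j}{\theta^j(s_1)}>1>\ip{X_j}{\theta^j(s_2)}.
\]
Now apply \eqref{eq:delete} with $\theta'=\theta^j(s_l)$. For $l=1$, the left-hand side is positive because $\theta'\notin K$, which forces $j\in S_1$. For $l=2$, the right-hand side would be negative if $j\in S_2$. This contradicts $S_1\subset S_2$. \qed

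\subsection{Proof of Theorem \ref{thm:converse}(2)}

Fix $\kappa\in(0,\delta)$ with $d^{4\kappa}\le n^{1/4}$. Let $x^\star$ have $k=\lceil(1+\kappa)k_*\rceil$ nonzero coordinates, with signed support $R$. Let $P$ be the projection onto the orthogonal complement of the columns of $X_R$, and let $c_j=\ip{X_j}{Zg^R}$ for atoms $j$ outside the support.

We have $k/\|Zg^R\|^2\sim\chi^2_{n-k+1}$. Given $X_R$, the $c_j$ are thus centered Gaussian with variance $(1+\kappa+o(1))/(2\log d)$, and independent across coordinates. With high probability:
\begin{itemize}
\item $\max_jc_j\le2$, and $H=\{j:c_j>1-\kappa\}$ has at most $d^{4\kappa}$ elements;
\item the number of atoms with $c_j>1+\kappa/4$ tends to infinity;
\item the Gram matrix of the columns of $PX$ outside the support is entrywise within $C\sqrt{n\log d}$ of $(n-k)I$.
\end{itemize}
Let $w$ be the vector of minimal norm in the range of $P$ such that $c_j+\ip{X_j}w\le1$ for all $j\in H$. Then $w=-\sum_{j\in F}t_jPX_j$, where $F\subset H$, $t_j>0$, and the constraints in $F$ are tight. Thus $t=(X_F^\top PX_F)^{-1}(c_F-\one)$ and $\|t\|_1\le C|H|/n$. It follows that $|\ip{X_j}w|=o(1)$ whenever $\pm j\notin F$. Consequently $Zg^R+w\in K$, and $F$ contains every atom with $c_j>1+\kappa/4$.

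Let $S=R\cup F$, so that $|S|\le(1+\delta)k_*$. We have $Zg^S=Zg^R+w$, and $g^S_j=-t_j$ for $j\in F$. If $\sigma$ were zero, we would have $z^S(\mu)=\mu x^\star-g^S$ and $\theta^S(\mu)=Zg^S$, so that \eqref{eq:visit} would almost surely hold with $I=\emptyset$ for large $\mu$. These inequalities are strict. If $\sigma=\sigma_n>0$ is small enough, $S$ is therefore $\emptyset$-visited with high probability.

The pattern $S$ depends only on $X$. Given $X$, the vector $(f^S_j)_{j\in F}$ is centered Gaussian with covariance $\sigma^2(X_F^\top PX_F)^{-1}$. Up to a scalar factor, this covariance is within $o(1)$ of the identity in Frobenius norm. All these coordinates are thus nonnegative with probability at most $2^{-|F|}+o(1)=o(1)$. Lemma~\ref{lem:dln}(2) concludes. \qed

\end{document}
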